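\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sign}{sign}

\title{Task Diversity Removes the Bad Local Minima of\\ Multi-Task Pretraining with Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task pretraining of a nonlinear network is known to find the shared features in its first gradient step. In practice the network is trained until it stalls, and the objective may have bad local minima. We prove that task diversity removes them. The tasks depend on a common $r$-dimensional projection of a Gaussian input in $\R^d$. The network has $m$ trainable directions, each feeding a bank of ReLUs, and one head per task with ridge parameter $\lambda$. If the label correlation across tasks is invariant under rotations of the latent space, then \emph{every local minimum is within $O(r/(\lambda^3m))$ of the best loss attainable at any width}, for every $\lambda\le1$ and every $d$. Symmetry can be dropped when $\lambda$ is small: for smooth tasks that are diverse in each Hermite degree, every second-order stationary point of a wide network lets a linear probe fit any given function of the latent features. Perturbed gradient descent finds such points from any initialization, using $O(d\log d)$ samples per task, with a width and a number of tasks independent of $d$. In contrast, a single task, or a family of tasks that is diverse only in the classical linear sense, can have bad strict local minima at arbitrarily large width.
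\end{abstract}

\section{Introduction}

A network pretrained on many tasks, with one head per task, tends to acquire features on which new tasks can be solved by a linear probe. The statistical side of this phenomenon is well understood: if the tasks are diverse, a \emph{global} minimizer of the pretraining objective transfers \cite{MPR,TJJ20}. But the objective is nonconvex, and training stops at whichever local minimum it reaches. For linear networks this is harmless \cite{BH,TJJ21}. For ReLU networks trained on one task it is not \cite{SS,ZBGL}.

Collins, Hassani, Soltanolkotabi, Mokhtari and Shakkottai \cite{C} gave the first guarantee for gradient-based multi-task pretraining of a nonlinear network. They observed that fitting the heads turns the objective into a pseudo-contrastive loss. One gradient step on that loss, with weight decay tuned to cancel the irrelevant part of the weights, recovers the shared subspace. Their work leaves three questions.
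\begin{enumerate}
\item What is learned when training continues to convergence?
\item Is it enough, as they conjecture, that the label correlation of two inputs increases with the similarity of their latent features?
\item Does the pretrained layer itself support linear probing? Their downstream guarantee inserts an additional random hidden layer.
\end{enumerate}

We answer these questions, for the squared loss and a two-layer network with tied weights, by describing all the points at which training can stop. The main finding is that diversity helps \emph{optimization}. A wide network can split its neurons and let each task weight the pieces differently. A stable network must therefore be nearly stationary for each task separately, and diverse tasks leave no bad way to achieve this. Our contributions are as follows.

\begin{itemize}
\item \textbf{Representation learning and global optimality.} If the linear parts of the tasks span the latent space, every stable point recovers that space (Theorem~\ref{thm:rep}). If the label correlation is rotation invariant, every local minimum is globally optimal up to $O(r/(\lambda^3m))$ (Theorem~\ref{thm:global}). This is our main result. It covers every correlation that increases with cosine similarity, and its dependence on $r$ is polynomial.

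\item \textbf{Guarantees without symmetry.} Every stable point supports linear probing for the polynomials that the tasks reach one degree at a time (Theorem~\ref{thm:stair}). This covers the task distributions of \cite{C}. For additive tasks and quadratic links, stable points recover the individual features as well as their span (Theorem~\ref{thm:add}). All of these points can be found from finitely many tasks and samples (Theorem~\ref{thm:finite}).

\item \textbf{Negative results.} Width alone does not give these conclusions, and neither does linear diversity (Theorem~\ref{thm:neg}).
\end{itemize}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ for the Gaussian $L^2$ norm of a function, the Euclidean norm of a tensor, or an operator norm. The Frobenius norm is $\|\cdot\|_F$, and $\sigma_r$ is the $r$-th singular value. The symbol $\avg$ means $\frac1m\sum_{j=1}^m$, and an unsubscripted $\E$ averages over tasks. The letters $c,C$ denote positive absolute constants.

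\subsection{Related Work}

\textbf{Single-task learning with neural networks.} Layer-wise training learns many multi-index models \cite{DLS,ABM}, including generic ones from $d^{1+o(1)}$ samples \cite{ZWFL}. These analyses follow a particular trajectory from a particular initialization. Mean-field convergence theorems need infinite width \cite{CB}, or time exponential in an effective dimension \cite{MWE}. At finite width, spurious minima occur \cite{SS} and can survive arbitrary overparameterization \cite{ZBGL}. A local minimum of a homogeneous network is global if it has an unused unit \cite{HV}, but checking that such a unit cannot help is itself a global search.

Our architecture is projection pursuit \cite{FS}. Its form with one direction shared by many ReLUs was analyzed in \cite{BBSS}. The work \cite{BBP} proves convergence of a population flow in which an $r$-variate link is refitted nonparametrically. That regularized training discards irrelevant Gaussian directions was shown in \cite{MPGME}, and at all second-order stationary points in \cite{TPMT}. Part 1 of Theorem~\ref{thm:rep} is an analogue of those results. They do not show that the relevant features are learned.

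Splitting a neuron to obtain a descent direction goes back to \cite{FA}; see also \cite{WWL,DLSun}, and \cite{FYMT} for networks with several outputs. We use a simultaneous split of all neurons and derive global optimality from it. That mean-field training \emph{preserves} symmetries is known \cite{HC}; we show that stability \emph{forces} them. We borrow the term staircase from \cite{ABM}.

\textbf{Multitask feature learning.} For linear representations with linear or single-index heads there are sharp statistical rates \cite{CCK}, bounds with very few samples per task \cite{ABBSSU}, and efficient first-order algorithms \cite{DDF}. Benign landscapes are known for linear networks \cite{BH,TJJ21}. The closest nonlinear result is \cite{C}. To our knowledge, no earlier work shows that task diversity makes the landscape of a nonlinear network benign.

\section{Formulation}

\subsection{Pretraining tasks and data generating model}

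Let $x\sim\mathcal N(0,I_d)$. An unknown matrix $M\in\R^{r\times d}$ has orthonormal rows $u_1,\dots,u_r$. We write $U$ for their span, $P=M^\top M$, and $z=Mx$. A task is a law of $(x,y)$ whose regression function has the form $f(x)=g(z)$. Tasks come from a distribution $\mathcal T$ with $\E\|f\|^2\le1$, which may be supported on finitely many tasks. As in \cite{C}, the central object is the label correlation
\[
\beta(z,z')=\E[g(z)g(z')].
\]

Let $h_l$ be the orthonormal Hermite polynomials. We identify the degree-$l$ Hermite component $f_l$ of $f$ isometrically with a symmetric tensor, so that $h_l(w^\top x)$ corresponds to $w^{\otimes l}$ when $|w|=1$. Then $f_l\in\Sym^l(U)$. Define
\[
\beta_l=\E[f_l\otimes f_l],\qquad \gamma=\|\beta_1\|\le 1 .
\]
The classical, linear notion of diversity is $\beta_1\succeq\gamma_0P$ for some $\gamma_0>0$. We use two nonlinear notions.

\begin{definition}
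The tasks are \emph{isotropic} if $\beta(Oz,Oz')=\beta(z,z')$ for all $O\in SO(r)$.
\end{definition}

\begin{definition}
For unit vectors $v_1,\dots,v_k\in U$, let $p_l=\Sym(v_1\otimes\dots\otimes v_l)$. For $\mu\in(0,1]$, the sequence $p_1,\dots,p_k$ is a \emph{$\mu$-staircase} if $\beta_l\succeq\mu\,p_l\otimes p_l$ for all $l\le k$.
\end{definition}

The following examples are verified in Appendix~\ref{app:ex}.

\textbf{Example 1: Correlation increasing with similarity.} Suppose $\beta(z,z')$ is a nondecreasing function of the cosine of the angle between $z$ and $z'$, and is not almost surely constant. Then the tasks are isotropic and $\beta_1=\gamma P$ with $\gamma>0$. Uniformly random halfspaces give $\gamma=2/(\pi r)$.

\textbf{Example 2: Anisotropic soft classifiers.} Let $g(z)=\tanh(v^\top z+b)$, where $(v,b)$ has any density with bounded support. Then every $\beta_l$ is nonsingular on $\Sym^l(U)$.

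\textbf{Example 3: The tasks of \cite{C}.} Their Assumption 2.1 says that $\beta(z,z')=\mathbf 1\{\sign z=\sign z'\}$. Then $\beta_1=\frac2\pi2^{-r}P$, and any distinct rows of $M$, in any order, generate a $2^{-r-1}$-staircase.

\subsection{Learning model and loss}

The shared parameter is a matrix $W$ with unit rows $w_1,\dots,w_m\in\R^d$. Each direction feeds ReLUs at all thresholds. Let $\varsigma_b(t)$ be $\max(t-b,0)$ minus its best affine approximation under the standard normal density $\varphi$. For one task the network computes
\[
\hat f(x)=\avg\psi_j(w_j^\top x),\qquad \psi_j(t)=a_{j0}+a_{j1}t+\int a_j(b)\,\varsigma_b(t)\,db .
\]
The head $a$ is specific to the task. It pays the ridge penalty $\lambda\avg\big(a_{j0}^2+a_{j1}^2+\int a_j^2\varphi\big)$, where $0<\lambda\le1$.

Since $\psi_j''=a_j$, writing $\psi_j=\sum_la_{jl}h_l$ turns the penalty into $\lambda\avg\sum_la_{jl}^2/\kappa_l$, with
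\[
\kappa_0=\kappa_1=1,\qquad \kappa_l=\frac1{l(l-1)}\quad(l\ge2).
\]
We allow a degree cutoff $L\in\{1,2,\dots,\infty\}$. The full ReLU network is $L=\infty$, and a finite $L$ restricts each $\psi_j$ to be a polynomial. The \emph{linear probing loss} of a target $p$ and the \emph{pretraining objective} are
\begin{equation}\label{eq:obj}
\ell_W(p)=\min_a\Big\|p-\avg\sum_{l\le L}a_{jl}h_l(w_j^\top x)\Big\|^2+\lambda\avg\sum_{l\le L}\frac{a_{jl}^2}{\kappa_l},\qquad J(W)=\E\,\ell_W(f).
\end{equation}
Thus $J(W)$ is also the expected probing loss on a fresh task. The optimal heads depend continuously on $W$, so a local minimum in heads and directions jointly is a local minimum of $J$. Let $J^*$ be the infimum of $J$ over all widths and all $W$.

\subsection{Algorithm}

We give $(S^{d-1})^m$ the metric $\|\dot W\|^2=\avg|\dot w_j|^2$.

\begin{definition}
A point $W$ is \emph{$\epsilon$-stable} for an objective if its Riemannian gradient has norm at most $\epsilon$ and its Riemannian Hessian is at least $-\epsilon$. Every local minimum is $0$-stable.
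\end{definition}

\textbf{Representation learning phase.} Draw $T$ tasks and $n$ samples from each. Let $\hat J$ be the empirical version of \eqref{eq:obj}, with a finite cutoff $L'\le L$ and with $h_l(t)$ replaced by $h_l(t)\omega(t/B)$. Here $\omega$ is a fixed smooth compactly supported function equal to $1$ on $[-1,1]$. From any initialization, alternately fit the heads by ridge regression and take a step of perturbed Riemannian gradient descent \cite{SFF} on $W$. The gradient with the fitted heads frozen is the gradient of $\hat J$.

\textbf{Downstream evaluation phase.} Freeze $W$ and fit a new head. No layer is added.

\section{Theoretical Results}

Unless stated otherwise, $\gamma>0$ and $W$ is any $\epsilon$-stable point of $J$ such that
\begin{equation}\label{eq:eta}
\eta:=\frac1{\lambda^2m}+\frac{\epsilon}{\gamma^2\lambda^5}\ \le\ \frac{c_0\gamma\lambda}{r^2},
\end{equation}
where $c_0$ is a small absolute constant. This condition does not involve $d$.

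\textbf{Feature learning guarantees.} We first locate the stable points.

\begin{theorem}[Representation learning]\label{thm:rep}
For every task distribution and every $L$:
\begin{enumerate}
\item $\|W(I-P)\|_F\le C\sqrt m\,\epsilon/(\gamma^2\lambda^3)$.
\item If $\beta_1\succeq\gamma_0P$ and $\lambda\le c\gamma_0^2$, then $\sigma_r(WP)\ge\sqrt{\lambda m}$.
\end{enumerate}
\end{theorem}

When $\epsilon=0$, the two parts say that the row space of $W$ is exactly $U$. This does not yet make the hidden layer useful, since the neurons could be condensed onto a few directions inside $U$. Our main theorem rules this out.

\begin{theorem}[No bad local minima]\label{thm:global}
Let the tasks be isotropic, and let $L$ be arbitrary.
\begin{enumerate}
\item Every local minimum of $J$ satisfies
\[
J(W)\le J^*+\frac{Cr}{\lambda^3m}.
\]
This part needs neither $\gamma>0$ nor \eqref{eq:eta}.
\item Under \eqref{eq:eta}, every $\epsilon$-stable point satisfies
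\[
J(W)\le J^*+\frac{Cr\eta}{\lambda},\qquad \Big\|\frac{W^\top W}m-\frac Pr\Big\|_F\le\frac C\lambda\sqrt{\frac{r\eta}\gamma}.
\]
\end{enumerate}
\end{theorem}

No smoothness or realizability of the tasks is assumed. By Example 1, the theorem confirms the conjecture of \cite{C} for cosine similarity, in our model and for the fully trained network. Its last bound agrees with the nearly isotropic weights seen in their experiments.

\textbf{Downstream performance.} We now drop symmetry. Define the roughness of the tasks by
\[
\mathcal E=\sum_{l\le L}\ \sum_{a<b}\E\big\|(z_a\partial_b-z_b\partial_a)f_l\big\|^2 .
\]
It is at most $L(L+r)$ for any tasks. It is also at most $\E\,\E_z[|z|^2|\nabla g(z)|^2]$, so it is finite for uniformly Lipschitz tasks even when $L=\infty$.

\begin{theorem}[Linear probing]\label{thm:stair}
If $p_1,\dots,p_k$ is a $\mu$-staircase and $k\le L$, then
\[
\ell_W(p_k)\le\frac{3\mathcal E+7}{\mu}\,\lambda^{2^{-k}}+C\eta .
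\]
\end{theorem}

\begin{corollary}\label{cor:probe}
\begin{enumerate}
\item Let $L=\infty$ and $\mathcal E<\infty$, and let every $\beta_l$ with $l\ge1$ be nonsingular on $\Sym^l(U)$. For every square-integrable function $p$ of $z$ and every $\alpha>0$, there is $\lambda_0>0$, independent of $d$, $m$ and $W$, such that $\lambda\le\lambda_0$ implies $\ell_W(p)\le\alpha$ and $J(W)\le\alpha$.
\item Take the tasks of Example 3 and $L=r$. As in \cite{C}, let downstream inputs have independent uniform $\pm1$ coordinates in an orthonormal basis extending $u_1,\dots,u_r$. Then every $g:\{\pm1\}^r\to\{\pm1\}$ has a head with mean squared error at most $(2r)^{Cr}(\lambda^{2^{-r}}+\eta)$.
\end{enumerate}
\end{corollary}

When the tasks are built from individual features, stable neurons specialize to those features.

\begin{theorem}[Individual features]\label{thm:add}
Let $g(z)=\sum_ag_a(z_a)$, where the $g_a$ are independent random functions with $\E g_a=0$ whose first and second Hermite coefficients have variance at least $\gamma_0$. Let $L=2$ and $\lambda\le c\gamma_0^2$, and put $\theta=\lambda^{-1}\sqrt{r\eta/\gamma_0}$. Then
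\[
\avg\min_a\big(1-(u_a^\top w_j)^2\big)\le Cr\theta,\qquad
\max_a\min_j\big(1-(u_a^\top w_j)^2\big)\le C\theta/\lambda .
\]
\end{theorem}

For example, a ReLU teacher with orthonormal neurons and independent output weights $\pm r^{-1/2}$ has $\gamma_0=1/(4\pi r)$. The theorem is informative even when $r=d$, where there is no subspace to find.

\begin{theorem}[End-to-end guarantee]\label{thm:finite}
Let $|y|\le1$, and fix $m$, $\lambda$ and $\epsilon,\delta\in(0,1)$. Put $L'=\min\{L,\lceil C/(\lambda^2\epsilon)\rceil\}$. There are $B$ and $C_1$, independent of $d$ and $\mathcal T$, such that if
\[
T\ge\frac C{\lambda^4\epsilon^2\delta},\qquad n\ge C_1d\log(dT),
\]
then the following holds with probability at least $1-\delta$. Every $\epsilon$-stable point of $\hat J$ is $2\epsilon$-stable for $J$, and the algorithm returns such a point in time polynomial in $d,n,T$. For fixed finite $L$, both $C_1$ and the running time are polynomial in $m,1/\lambda,1/\epsilon,1/\delta$.
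\end{theorem}

In particular, for isotropic tasks and $\alpha\in(0,1)$, take $m=\lceil Cr^2/(\alpha\gamma\lambda^3)\rceil$ and $\epsilon=c\alpha\gamma^3\lambda^6/r^2$. Pretraining then reaches $J^*+\alpha$ from any initialization, with $O(d\log d)$ samples in total when the other parameters are fixed.

\begin{remark}[Scope]
The guarantees of \cite{C} use order $d^2$ samples for the subspace and order $d^3$ for downstream learning, and a number of tasks growing with $d$. On the other hand, they allow few samples per task and use untied ReLUs with the hinge loss. Our proofs use the tied directions, the weighted ridge penalty and the squared loss. The width required by Theorem~\ref{thm:stair} is polynomial in its parameters for fixed $k$, but doubly exponential in $k$. So part 2 of Corollary~\ref{cor:probe} has a worse dependence on $r$ than \cite{C}. Theorems~\ref{thm:rep}, \ref{thm:global} and \ref{thm:add} have no such loss.
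\end{remark}

\subsection{Negative Results}

Write $\chi_S(z)=\prod_{a\in S}\sign z_a$, and let $\chi$ be the parity of all $r$ signs.

\begin{theorem}\label{thm:neg}
Let $r\ge4$ and $L=\infty$, and consider either of the following.
\begin{enumerate}
\item The single task $(\chi_{\{1\}}+\chi)/2$.
\item The distribution that gives mass $1/2$ to $\chi$ and mass $1/(2r)$ to each $\chi_{\{a\}}$.
\end{enumerate}
For every $\lambda$ and every $m$ divisible by $r$, the objective has a strict local minimum with $J\ge1/4$, although $J^*\to0$ as $\lambda\to0$.
\end{theorem}

The first task depends on all $r$ features, and by Theorem~\ref{thm:global} its trap disappears at large width if one pretrains on its random rotations. The second family is linearly diverse, and its bad minimum recovers $U$ exactly. What it lacks, compared with the uniform distribution on parities in \cite{C}, are the intermediate steps of the staircase.

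\section{Proof Sketch}

\textbf{Step 1: The pseudo-contrastive potential.} Let $R$ be the residual of a task after its head is fitted. Each neuron climbs the potential
\[
F(w)=\sum_{1\le l\le L}\kappa_l\,\E\,\ip{R}{h_l(w^\top x)}^2 .
\]
This is the pseudo-contrastive objective of \cite{C} with residuals in place of labels. Along any motion of the neurons, the second derivative of $J$ has two parts. One is minus the average curvature of $F/\lambda$. The other is nonnegative and is caused by the first-order change of the kernel.

\textbf{Step 2: Split all neurons at once.} Move each neuron forward or backward along a vector field, according to an independent random sign. The first part is unaffected by the signs, and the second becomes $O(1/(\lambda^2m))$. So $F$ has almost no positive average curvature at a stable point.

\textbf{Step 3: Use diversity.} For isotropic tasks, a rigid rotation of all neurons leaves $J$ unchanged, so the two parts cancel. By Step 2 both are then small. The regression operator is therefore nearly rotation invariant on the tasks, and convex duality gives global optimality.

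Without symmetry, the same split shows that the residual of \emph{each} task is nearly orthogonal to the derivatives of the features. If a polynomial is cheap to represent, these derivatives represent its product with a linear form. If the tasks contain that product, it must be cheap as well. This climbs the staircase.

\section{Conclusion}

Diverse tasks make the global minimizer of pretraining transferable, and we have shown that they also make it, or a comparably good point, reachable by local search. The cause is the task-specific heads, which let different tasks profit from the same split of the neurons. It remains open whether this holds for untied ReLUs and for deeper networks, and whether the exponent $2^{-k}$ in Theorem~\ref{thm:stair} can be improved.

\appendix

\section{Proofs of Theorems \ref{thm:rep} and \ref{thm:global}}

\subsection{General lemmas}

Define operators on Gaussian $L^2$, all block diagonal in the Hermite degree:
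\[
K_w=\sum_{l\le L}\kappa_l\,w^{\otimes l}\otimes w^{\otimes l},\qquad K=\avg K_{w_j},\qquad Q=(I+K/\lambda)^{-1}.
\]
Write $Q_l$ for the degree-$l$ block of $Q$. Since $\|K\|\le1$, we have $\frac\lambda2I\preceq Q\preceq I$.

Solving the ridge problem \eqref{eq:obj} gives the residual $Qp$, the head $a_{jl}=\frac{\kappa_l}\lambda\ip{Qp}{w_j^{\otimes l}}$, and the value $\ell_W(p)=\ip p{Qp}$. For a task $f$, put
\[
R=Qf,\qquad V_l(w)=\ip{R_l}{w^{\otimes l}},\qquad F(w)=\sum_{1\le l\le L}\kappa_l\,\E V_l(w)^2 .
\]
Derivatives of $V_l$ and $F$ are always taken with $R$ held fixed. Note that $F\le1$ and $\avg F(w_j)\le\lambda J\le\lambda$. The identity $KR/\lambda=f-R$ says that, for $l\le L$ and every degree-$l$ tensor $q$,
\begin{equation}\label{eq:normal}
\frac{\kappa_l}\lambda\avg V_l(w_j)\ip q{w_j^{\otimes l}}=\ip q{f_l-R_l}.
\end{equation}

We also write $J(K')=\E\ip f{(I+K'/\lambda)^{-1}f}$ for any operator $K'\succeq0$. For every function $h$,
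\begin{equation}\label{eq:dual}
\ip f{(I+K'/\lambda)^{-1}f}\ge2\ip fh-\ip h{(I+K'/\lambda)h}.
\end{equation}
Taking $h=R$ gives
\begin{equation}\label{eq:convex}
J(K')\ge J(K)-\lambda^{-1}\E\ip R{(K'-K)R}.
\end{equation}

\begin{lemma}\label{lem:reg}
The map $w\mapsto K_{w/|w|}$ is $C^3$ in operator norm. On the unit sphere, the degree-$l$ block of its $k$-th derivative in unit directions has Frobenius norm at most $C\kappa_ll^{k/2}$ for $1\le k\le3$. Hence the first three derivatives are bounded by $C$ in operator norm, and the first two are bounded by $C$ in Frobenius norm.
\end{lemma}

\begin{proof}
Let $w(t)=(w+tv)/|w+tv|$ with $|w|=|v|=1$, and let $\rho(s,t)=w(s)^\top w(t)$. The squared norm of the $k$-th derivative of $w(t)^{\otimes l}$ at $0$ equals $\partial_s^k\partial_t^k\rho^l$ at the origin. There $\rho=1$, the first derivatives of $\rho$ vanish, and the higher ones are bounded. Each nonzero term in the chain rule therefore has at most $k$ differentiated factors, and the total is at most $Cl^k$. The product rule and polarization give the bound on each block. Finally, $\kappa_ll^{3/2}\to0$ and $\sum_l\kappa_l^2l^2<\infty$.
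\end{proof}

Along a smooth curve $W(t)$ we have $\dot Q=-Q\dot KQ/\lambda$. Therefore
\begin{equation}\label{eq:der}
\dot J=-\frac1\lambda\avg\frac{d}{dt}F(w_j(t)),\qquad
\ddot J=-\frac1\lambda\avg\frac{d^2}{dt^2}F(w_j(t))+\frac2{\lambda^2}\E\ip{\dot KR}{Q\dot KR}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:rep}}

\emph{Every neuron is used.} Move only $w_j$, along a great circle with unit velocity $v$. Then $\|\dot W\|^2=1/m$ and $\|\dot K\|\le C/m$. Stability and \eqref{eq:der} give $\ddot F\le\lambda\epsilon+C/(\lambda m)\le C\lambda\eta$.

On the other hand, $|\ddot V_l|\le Cl\|R_l\|$ and $\kappa_ll^2\le2$. By Cauchy--Schwarz,
\[
\ddot F=2\sum_{1\le l\le L}\kappa_l\E\big[\dot V_l^2+V_l\ddot V_l\big]\ge2\E(R_1^\top v)^2-C\sqrt{F(w_j)} .
\]
Also $\E(R_1^\top w_j)^2\le F(w_j)\le\sqrt{F(w_j)}$. Since $v\perp w_j$ is arbitrary and $\E R_1R_1^\top=Q_1\beta_1Q_1$, we obtain
\begin{equation}\label{eq:single}
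\|Q_1\beta_1Q_1\|\le C\big(\sqrt{F(w_j)}+\lambda\eta\big)\qquad\text{for every }j .
\end{equation}
The left side is at least $\gamma\lambda^2/4$. By \eqref{eq:eta}, $F(w_j)\ge c\gamma^2\lambda^4$ for every $j$.

\emph{Part 1.} Let $\xi_j=(I-P)w_j$ and $\zeta^2=\avg|\xi_j|^2$. Take the tangent velocities $\dot w_j=|\xi_j|^2w_j-\xi_j$, for which $\|\dot W\|\le\zeta$. Let $\mathsf N\succeq0$ act on a tensor by applying $I-P$ to one factor and summing over the factors. Then $\mathsf Nf_l=0$ and
\[
\dot V_l(w_j)=l|\xi_j|^2V_l(w_j)-\ip{\mathsf NR_l}{w_j^{\otimes l}}.
\]
Apply \eqref{eq:normal} with $q=\mathsf NR_l$, noting that $\ip{\mathsf NR_l}{f_l-R_l}=-\ip{R_l}{\mathsf NR_l}$. This gives
\begin{equation}\label{eq:first}
-\dot J=2\sum_{1\le l\le L}\E\Big[\frac{l\kappa_l}\lambda\avg|\xi_j|^2V_l(w_j)^2+\ip{R_l}{\mathsf NR_l}\Big]\ge\frac2\lambda\avg|\xi_j|^2F(w_j).
\end{equation}
Hence $\epsilon\zeta\ge c\gamma^2\lambda^3\zeta^2$, which is part 1.

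\emph{Part 2.} Some $j$ has $F(w_j)\le\lambda$. For a unit vector $u\in U$, \eqref{eq:single} then gives
\[
\gamma_0(u^\top Q_1u)^2\le\gamma_0|PQ_1u|^2\le C\sqrt\lambda .
\]
If $\lambda\le c\gamma_0^2$, it follows that $u^\top Q_1u\le1/2$. So $1+|Wu|^2/(\lambda m)=u^\top Q_1^{-1}u\ge2$. \qed

\subsection{The splitting inequality}

Let $w_j^\circ$ be a nearest unit vector to $w_j$ in $U$. Then $|w_j-w_j^\circ|\le\sqrt2|\xi_j|$. Write $Q^\circ$ and $F^\circ$ for the objects built from $W^\circ$. Theorem~\ref{thm:rep}, Lemma~\ref{lem:reg} and the resolvent identity give
\begin{equation}\label{eq:proj}
\big(\avg|w_j-w_j^\circ|^2\big)^{1/2}\le C\lambda^2\eta,\qquad\|Q-Q^\circ\|\le C\lambda\eta .
\end{equation}

\begin{lemma}\label{lem:split}
Let $X$ be a smooth tangent vector field on $S^{d-1}$ which, together with its first two derivatives, is bounded by an absolute constant. Viewing $X$ as a derivation,
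\[
\lambda^{-1}\big|\avg XF^\circ(w_j^\circ)\big|\le C\eta,\qquad\lambda^{-1}\avg X^2F^\circ(w_j^\circ)\le C\eta .
\]
\end{lemma}

\begin{proof}
We first prove the bounds at $W$. The first is the gradient condition in the direction $(X(w_j))_j$.

For the second, draw independent uniform signs $s_j$ and let $w_j$ follow the flow of $s_jX$. This curve has bounded velocity and acceleration, so $\ddot J\ge-C\epsilon$. The first term of $\ddot J$ in \eqref{eq:der} equals $-\lambda^{-1}\avg X^2F(w_j)$ for every choice of signs. In the second term, $\dot K=\avg s_jXK_{w_j}$, so the mean of $\E\|\dot KR\|^2$ over the signs is at most $C/m$. Thus
\[
\lambda^{-1}\avg X^2F(w_j)\le C\epsilon+C/(\lambda^2m)\le C\eta.
\]

Both quantities have the form $\lambda^{-1}\E\ip{Qf}{(\avg X^kK_{w_j})Qf}$ with $k\le2$. By Lemma~\ref{lem:reg} and \eqref{eq:proj}, they change by at most $C\eta$ when $W$ is replaced by $W^\circ$.
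\end{proof}

When we work at $W^\circ$ below, we drop the superscript and identify $U$ with $\R^r$. All residuals then lie in the spaces $\Sym^l(U)$.

For $a<b$, the matrix $A=u_au_b^\top-u_bu_a^\top$ defines the field $X_A(w)=Aw$. We write $\sA$ for the skew-symmetric operator that it induces on tensors, so that $X_Aw^{\otimes l}=\sA w^{\otimes l}$. Sums over $A$ run over these $\binom r2$ matrices.

\subsection{Proof of Theorem \ref{thm:global}}

\emph{The optimum.} Let $\bar K$ be the mean of $K_w$ over the unit sphere of $U$. By isotropy, the potential built from the residuals of $\bar K$ depends only on $Pw$ and is rotation invariant in each degree. It therefore has the form $\sum_lc_l|Pw|^{2l}$ with $c_l\ge0$, and is maximized on the unit sphere of $U$. Applying \eqref{eq:convex} at $\bar K$ gives $J^*\ge J(\bar K)$.

\emph{Part 2.} We work at $W^\circ$. If $r=1$, then $K=\bar K$ and both claims follow from \eqref{eq:proj}. So let $r\ge2$.

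Rotate all neurons by $e^{tA}$. By isotropy $J$ is constant along this curve, and $\dot Q=[\sA,Q]$. By \eqref{eq:der} and Lemma~\ref{lem:split},
\[
2\E\|\dot Qf\|^2\le2\E\ip{\dot Qf}{Q^{-1}\dot Qf}=\frac2{\lambda^2}\E\ip{\dot KR}{Q\dot KR}=\frac1\lambda\avg X_A^2F(w_j)\le C\eta .
\]
Since $\beta_l$ commutes with rotations, this says $\sum_l\|[\sA,Q_l\beta_l^{1/2}]\|_F^2\le C\eta$.

We use the spectral gap of $SO(r)$: in every finite-dimensional orthogonal representation, the Casimir operator $-\sum_A\sA^2$ is at least $r-1$ on the orthogonal complement of the invariant vectors. Apply this to the action by conjugation on operators on $\Sym^l(U)$. With $\tilde Q$ denoting the average of $Q$ over this action, we get
\begin{equation}\label{eq:inv}
\E\|(Q-\tilde Q)f\|^2=\sum_l\|(Q_l-\tilde Q_l)\beta_l^{1/2}\|_F^2\le\frac{\binom r2}{r-1}\,C\eta\le Cr\eta .
\end{equation}

The average of $Q^{-1}=I+K/\lambda$ over rotations is $I+\bar K/\lambda$, and $\tilde Q_l\beta_l\tilde Q_l$ is invariant. Hence
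\[
\E\ip{\tilde Qf}{(I+\bar K/\lambda)\tilde Qf}=\E\ip{\tilde Qf}{Q^{-1}\tilde Qf}.
\]
Now \eqref{eq:dual} with $h=\tilde Qf$ gives
\begin{align*}
J(\bar K)&\ge\E\big[2\ip f{\tilde Qf}-\ip{\tilde Qf}{Q^{-1}\tilde Qf}\big]\\
&=J(W^\circ)-\E\ip{(Q-\tilde Q)f}{Q^{-1}(Q-\tilde Q)f}\ \ge\ J(W^\circ)-Cr\eta/\lambda .
\end{align*}
Together with \eqref{eq:proj}, this proves the first claim.

For the second claim, $\beta_1=\gamma I$ on $U$. Also $\tilde Q_1$ is symmetric and invariant, hence a scalar, and it is at least $\lambda/2$. By \eqref{eq:inv}, $\|Q_1^{-1}-\tilde Q_1^{-1}\|_F\le C\lambda^{-2}\sqrt{r\eta/\gamma}$. So $\avg w_jw_j^\top=\lambda(Q_1^{-1}-I)$ is within $C\lambda^{-1}\sqrt{r\eta/\gamma}$ of a multiple of $P$. Its trace is $1$, so the nearest multiple is $P/r$. Finally, \eqref{eq:proj} transfers the bound to $W$.

\emph{Part 1.} If $\beta_l=0$ for all $1\le l\le L$, then $J$ is constant and there is nothing to prove. Otherwise $F$ is bounded below by a nonzero nonnegative homogeneous polynomial, so it is positive on a dense subset of the sphere.

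Suppose that $F(w_j)=0$ at a local minimum. Then the optimal heads of unit $j$ vanish in all positive degrees. Moving $w_j$ with the heads frozen therefore leaves the objective unchanged. At arbitrarily close points where $F>0$, those heads are no longer optimal, so $J$ is strictly smaller. This is a contradiction.

Thus $F(w_j)>0$ for every $j$, and \eqref{eq:first} with $\dot J=0$ gives $W=W^\circ$. The proofs of Lemma~\ref{lem:split} and of the first claim of part 2 now apply with $\epsilon=0$ and $\eta=1/(\lambda^2m)$, without any use of $\gamma$ or \eqref{eq:eta}. \qed

\section{Proof of Downstream Guarantees}

\subsection{Proof of Theorem \ref{thm:stair}}

We work at $W^\circ$. By \eqref{eq:proj} and $\|p_k\|\le1$, this costs at most $C\eta$.

\textbf{Step 1: The gradients of the $V_l$ are small.} We have $X_A^2V_l(w)=\ip{\sA^2R_l}{w^{\otimes l}}$. By \eqref{eq:normal},
\[
\frac{\kappa_l}{2\lambda}\avg X_A^2(V_l^2)(w_j)=\frac{\kappa_l}\lambda\avg(X_AV_l)^2(w_j)+\ip{\sA^2R_l}{f_l-R_l}.
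\]
The last term equals $\|\sA R_l\|^2-\ip{\sA R_l}{\sA f_l}$, which is at least $-\frac14\|\sA f_l\|^2$. This lower bound does not depend on $\lambda$ or on the size of the heads. Sum over $l$ and $A$, take expectations, and apply Lemma~\ref{lem:split} and \eqref{eq:eta}:
\[
\sum_{1\le l\le L}\frac{\kappa_l}\lambda\E\avg\sum_A(X_AV_l)^2(w_j)\le\frac{\mathcal E}4+Cr^2\eta\le\mathcal E+1 .
\]
On the unit sphere, $|\nabla V_l|^2=\sum_A(X_AV_l)^2+l^2V_l^2$. Since $\avg F(w_j)\le\lambda$, we conclude that
\begin{equation}\label{eq:grad}
\frac{\kappa_l}{\lambda l^2}\,\E\avg|\nabla V_l(w_j)|^2\le\mathcal E+2\qquad(1\le l\le L).
\end{equation}

\textbf{Step 2: Climb one degree.} Put $p_0=1$ and $\ell_i=\ip{p_i}{Qp_i}$, so that $\ell_0\le\lambda$. The ridge solution for $p_{l-1}$ provides coefficients $a_j$ with
\[
p_{l-1}=Qp_{l-1}+\avg a_jw_j^{\otimes(l-1)},\qquad\|Qp_{l-1}\|^2+\frac\lambda{\kappa_{l-1}}\avg a_j^2=\ell_{l-1}.
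\]
Since $R_l$ is a symmetric tensor,
\[
\ip{R_l}{p_l}=\ip{R_l}{Qp_{l-1}\otimes v_l}+\frac1l\avg a_j\,v_l^\top\nabla V_l(w_j).
\]
Cauchy--Schwarz, \eqref{eq:grad} and $\kappa_{l-1}\le3\kappa_l$ give
\[
\E\ip{R_l}{p_l}^2\le\ell_{l-1}\,\E\Big[\|R_l\|^2+\frac{\kappa_{l-1}}{\lambda l^2}\avg|\nabla V_l(w_j)|^2\Big]\le(3\mathcal E+7)\,\ell_{l-1}.
\]
The staircase condition gives $\E\ip{R_l}{p_l}^2=\ip{Qp_l}{\beta_lQp_l}\ge\mu\ell_l^2$. With $\Lambda=(3\mathcal E+7)/\mu\ge1$, we have shown $\ell_l\le\sqrt{\Lambda\ell_{l-1}}$. By induction, $\ell_k\le\Lambda\lambda^{2^{-k}}$. \qed

\subsection{Proof of Corollary \ref{cor:probe}}

\emph{Part 1.} The function $\sqrt{\ell_W}$ is a seminorm bounded by $\|\cdot\|$. Each $\Sym^k(U)$ has a basis of symmetrized products of unit vectors. By nonsingularity, each such product ends a $\mu$-staircase for some $\mu>0$. Theorem~\ref{thm:stair} and $\eta\le\lambda$ show that $\ell_W\to0$ on the unit ball of the polynomials in $z$ of degree at most $k$, uniformly in $d$, $m$ and $W$. It remains to choose $k$ so that the Hermite tails of $\|p\|^2$ and $\E\|f\|^2$ are below $\alpha/2$.

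\emph{Part 2.} Here $\mathcal E\le2r^2$ and $\mu=2^{-r-1}$. The monomial $z_S=\prod_{a\in S}z_a$ is $\sqrt{|S|!}$ times the end of a staircase. So $\ell_{W^\circ}(z_S)\le(2r)^{Cr}\lambda^{2^{-r}}$. By Cauchy--Schwarz over the $2^r$ monomials, the multilinear extension $p$ of $g$ obeys the same bound with a larger $C$.

The residual $Q^\circ p$ is a polynomial of degree at most $r$ in $z$. There are at most $4^r$ Hermite basis elements of this degree, each bounded by $(2r)^{Cr}$ on $\{\pm1\}^r$. So the squared residual is at most $(2r)^{Cr}\lambda^{2^{-r}}$ at every point of the cube.

Now use the same head with $W$ in place of $W^\circ$. It satisfies $\avg\sum_la_{jl}^2\le1/\lambda$. Linear forms in the downstream input are sub-Gaussian. By the mean value theorem and H\"older's inequality, replacing $w_j^\circ$ by $w_j$ changes each feature by at most $(2r)^{Cr}|w_j-w_j^\circ|$ in $L^2$. By \eqref{eq:proj}, the prediction changes by at most $(2r)^{Cr}\eta$ in $L^2$. \qed

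\section{Proof of Theorem \ref{thm:add}}

We work at $W^\circ$. For a unit vector $w\in U$, let $\pi_a=(u_a^\top w)^2$, and define
\[
X_a(w)=(u_a^\top w)u_a-\pi_aw,\qquad\mathcal D=\sum_a\big(X_a^2+4\pi_aX_a\big).
\]
Lemma~\ref{lem:split}, applied to the fields $X_a$ and $\pi_aX_a$, gives
\begin{equation}\label{eq:D}
\lambda^{-1}\avg\mathcal DF(w_j)\le Cr\eta .
\end{equation}

Let $D_a=(u_a^\top w)\partial_{u_a}$. For a quadratic form $V(w)=w^\top Gw$ we have $X_aV=D_aV-2\pi_aV$. Applying $X_a$ again gives $X_a^2V=D_a^2V-4\pi_aX_aV-4\pi_aV$. Hence
\[
\mathcal DV=\sum_aD_a^2V-4V=-2\,w^\top G^{\rm off}w,
\]
where $G^{\rm off}$ is the off-diagonal part of $G$ in the basis $(u_a)$.

\emph{Degree one.} This part of $F$ is the quadratic form with $G=Q_1\beta_1Q_1$, and $\beta_1$ is diagonal. Its contribution to the left side of \eqref{eq:D} is
\[
-2\ip{G^{\rm off}}{Q_1^{-1}}=2\sum_a\big[G_{aa}(Q_1^{-1})_{aa}-(\beta_1)_{aa}(Q_1)_{aa}\big].
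\]
This is nonnegative, because $G_{aa}\ge(\beta_1)_{aa}(Q_1)_{aa}^2$ and $(Q_1^{-1})_{aa}\ge1/(Q_1)_{aa}$.

\emph{Degree two.} We have $\mathcal D(V_2^2)=2\sum_a(X_aV_2)^2+2V_2\mathcal DV_2$, and $f_2$ is a diagonal matrix. By \eqref{eq:normal}, \eqref{eq:D} and $\kappa_2=1/2$,
\begin{equation}\label{eq:two}
\lambda^{-1}\E\avg\sum_a(X_aV_2)^2(w_j)+4\E\|R_2^{\rm off}\|^2\le Cr\eta .
\end{equation}
Let $\rho\in\R^r$ be the diagonal of $R_2$. It is obtained from the diagonal of $f_2$ by applying a compression of $Q_2$, which is at least $\lambda/2$. So $\E\rho\rho^\top\succeq\gamma_0\lambda^2I/4$.

The diagonal part of $R_2$ contributes $2\pi_a\,\rho^\top(e_a-\pi)$ to $X_aV_2$, and the mean square of this is at least $\gamma_0\lambda^2\pi_a^2(1-\pi_a)^2$. The contributions of the off-diagonal part have sum of squares at most $4\|R_2^{\rm off}\|^2$, since $\sum_a|X_a(w)|^2\le1$. Therefore \eqref{eq:two} gives
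\[
\avg\sum_a\pi_a^2(1-\pi_a)^2\le C\theta^2 .
\]

Since $\max_a\pi_a\ge1/r$, we get $\avg(1-\max_a\pi_a)\le Cr\theta$. We also get $\avg\pi_a(1-\pi_a)\le C\theta$ for each $a$. By \eqref{eq:proj}, both bounds hold at $W$ too, and the first is the first claim. Part 2 of Theorem~\ref{thm:rep} gives $\avg\pi_a\ge\lambda$ at $W$. So the $\pi_a$-weighted mean of $1-\pi_a$ over the neurons is at most $C\theta/\lambda$, which implies the second claim. \qed

\section{Proof of Theorem \ref{thm:finite}}

We pass from $J$ to $\hat J$ in four steps. Each changes the gradient and the Hessian by at most $\epsilon/4$, uniformly in $W$. The last step is the standard covering argument of \cite{MBM}.

\textbf{Step 1: Truncate the degree.} By \eqref{eq:der} and Lemma~\ref{lem:reg}, the degrees above $L'$ contribute at most $C/(\lambda^2L')$ to the gradient and the Hessian.

\textbf{Step 2: Sample the tasks.} Along a unit-speed geodesic, the first two derivatives of $J$ are the Frobenius inner products of $\E[f\otimes f]$ with $\dot Q$ and $\ddot Q$. By Lemma~\ref{lem:reg}, these two operators have Frobenius norm at most $C/\lambda^2$. Since $\|f\|\le1$, the empirical mean of $f\otimes f$ has mean squared Frobenius error at most $1/T$. Chebyshev's inequality gives the required bound with probability $1-\delta/4$.

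For the last two steps, fix a task. Up to a constant, its loss is $-b^\top(G+\lambda I)^{-1}b$ with $G\succeq0$. The entries of $b$ and $G$ are, up to fixed factors at most $1$, the means of $y\,h_l(w_j^\top x)$ and $h_l(w_j^\top x)h_k(w_i^\top x)$. The population entries and their first two derivatives are bounded independently of $d$, and $\|(G+\lambda I)^{-1}\|\le1/\lambda$. So it suffices to approximate each entry and its first two derivatives within some $\tau=1/\mathrm{poly}(m,L',1/\lambda,1/\epsilon)$.

\textbf{Step 3: Clip the features.} Clipping changes an integrand only when one of two standard normal variables exceeds $B$ in absolute value. By Cauchy--Schwarz, for $B\ge1$ the error in each entry and in its derivatives in unit directions is at most $C(L')e^{-B^2/4}$. So $B=O_{L'}(\sqrt{\log(1/\tau)})$ suffices.

\textbf{Step 4: Sample the data.} Each quantity to be controlled is a bounded sum of means of
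\[
y^{i_0}\,\Psi(w^\top x,w'^\top x)\,(v^\top x)^{i_1}(v'^\top x)^{i_2},\qquad i_0,i_1,i_2\in\{0,1\}.
\]
Here $w,w',v,v'$ are unit vectors, and $\Psi$ is bounded and Lipschitz with constants $O_{L'}(B^{2L'})$. These variables are sub-exponential. By Bernstein's inequality, for fixed vectors a deviation of order $\tau$ has probability at most $2\exp(-n\tau^2/O_{L'}(B^{4L'}))$.

By Markov's inequality, with probability $1-\delta/4$ the sample mean of $(1+|x|)^3$ is at most $Cd^{3/2}T/\delta$ for every task. On this event the empirical means are Lipschitz in the four vectors, with polynomially bounded constants. A net of log-cardinality $O_{L'}(d\log(dTB/(\delta\tau)))$ and a union bound over the net, the entries and the tasks give the approximation when $n\ge C_1d\log(dT)$.

\textbf{Optimization.} On the same event, $0\le\hat J\le1$ and the first three derivatives of $\hat J$ are polynomially bounded. We apply the main theorem of \cite{SFF}. On a product of spheres, for a bounded objective with Lipschitz gradient and Hessian, perturbed gradient descent from any starting point returns an $\epsilon$-stable point with probability $1-\delta/4$. Its number of steps is polynomial in the Lipschitz constants, $m$, $1/\epsilon$ and $\log(d/\delta)$. \qed

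\section{Negative Results}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
In case 1, place all neurons at $u_1$. In case 2, place $m/r$ neurons at each $u_a$. Every feature is then a function of a single coordinate of $z$, so $Q\chi=\chi$. Since $\chi$ is also orthogonal to each $\chi_{\{a\}}$, this gives $J\ge1/4$.

For each occupied axis, $Q$ multiplies $u_a^{\otimes l}$ by a positive scalar that does not depend on $a$. Hence $F=F_0+F_1$, where
\[
F_0(w)=\sum_{l\ge1}c_l\sum_{a\text{ occupied}}(u_a^\top w)^{2l},\qquad c_l\ge0,
\]
and every term of $F_1$ contains a factor $\ip\chi{w^{\otimes l}}$. We have $c_3>0$, because the third Hermite coefficient of the sign function is nonzero. Near an occupied axis $u_a$, it follows that $F_0(w)\le F_0(u_a)-c_3(1-(u_a^\top w)^2)$.

The polynomial $\ip\chi{w^{\otimes l}}$ is odd in each of the $r$ latent coordinates. It therefore vanishes to order $r-1\ge3$ at $u_a$. By Lemma~\ref{lem:reg} we may differentiate twice term by term, so $F_1(w)=o(|w-u_a|^2)$.

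Thus every neuron sits at a strict local maximum of $F$. By \eqref{eq:convex}, $W$ is a strict local minimum of $J$. Finally, $\bar K$ is a limit of finite-width kernels and is nonsingular on every $\Sym^l(U)$. So $J^*\le J(\bar K)\to0$ as $\lambda\to0$.
\end{proof}

\section{Distributions That Satisfy the Diversity Conditions}\label{app:ex}

\textbf{Example 1.} Isotropy is immediate, and it forces $\beta_1=\gamma P$. Write $\beta=b(t)$, where $t$ is the cosine of the angle between independent Gaussian vectors $z,z'$. The variable $t$ is symmetric and independent of their lengths. Therefore
\[
r\gamma=\E_{z,z'}[\beta(z,z')\,z^\top z']=\tfrac12(\E_z|z|)^2\,\E_t\big[t\,(b(t)-b(-t))\big]>0 .
\]
For $g(z)=\sign(v^\top z)$ with $v$ uniform on the sphere, $f_1=\sqrt{2/\pi}\,v$, so $\gamma=2/(\pi r)$.

\textbf{Example 2.} Gaussian integration by parts gives $f_l=(l!)^{-1/2}\,\partial_b^l\E_z[\tanh(v^\top z+b)]\,v^{\otimes l}$. The expectation is analytic, bounded and nonconstant in $b$, so each of its derivatives is nonzero almost everywhere. A nonzero polynomial in $v$ is also nonzero almost everywhere. Hence $\beta_l$ is nonsingular.

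\textbf{Example 3.} Here $\beta(z,z')=2^{-r}\sum_S\chi_S(z)\chi_S(z')$. For $|S|=l$, the lowest Hermite component of $\chi_S$ has degree $l$ and equals
\[
(2/\pi)^{l/2}z_S=(2/\pi)^{l/2}\sqrt{l!}\,\Sym\Big(\bigotimes_{a\in S}u_a\Big).
\]
This gives $\beta_1=\frac2\pi2^{-r}P$. Since $(2/\pi)^ll!\ge1/2$ for all $l$, it also gives the staircase condition with $\mu=2^{-r-1}$.

\end{document}
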